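# Linear Reward-Predictive Representations Stop Compressing at a Logarithmic Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can an agent compress a task and still predict its rewards? Linear successor feature models and linear action models map states into a latent space and predict rewards by applying one matrix per action. Their guarantees assume that a small and accurate latent space is available. This article determines how large that space must be.

For doubly stochastic tasks with $S$ states, $A$ actions, and one goal, the worst-case dimension for predicting $T$ steps ahead to constant accuracy is $\min\{S,A^{T/3}\}^{1+o(1)}$. For a fixed number of actions there is a sharp threshold at $T=3\log_A S$. Below it, every such task can be compressed polynomially. Above it, almost every deterministic one needs dimension linear in $S$. An explicit three-dial combination lock needs a $1-\delta$ fraction of its tabular dimension after $O(\delta^{-1}\log S)$ steps. With polynomially many actions, the worst-case error of the best $n$-dimensional model grows by a factor of $\Theta(\sqrt{S/n})$ per step. The lower bounds hold for all real parameters, however they are trained.

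## 1 Introduction

A model-based agent plans by predicting the rewards of action sequences it has not yet executed. Lehnert and Littman (2020) propose making these predictions in a compressed state space. They introduce the Linear Successor Feature Model (LSFM), relate it to the Linear Action Model (LAM) (Sutton et al., 2008; Yao and Szepesvári, 2012), and bound multi-step errors in terms of one-step errors. The latent dimension is left as a hyper-parameter. Their experiments reduce 100 grid cells to 80 or 50 dimensions, which raises the question of whether a better objective or optimizer could compress much further.

Consider a lock with three dials and $S$ combinations, one of which is rewarded. If each action turns one dial, then $O(\log S)$ latent dimensions predict rewards to constant accuracy at every horizon. Now suppose that one action turns the first dial, one adds the first dial to the second, and one moves each reading to the next dial. Three numbers still describe the state. Nevertheless, we prove that after $O(\log S)$ steps every linear model with $0.99S$ dimensions has worst-case error close to that of always guessing $1/2$.

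Previous work identifies the smallest *exact* linear model with the rank of a Hankel matrix (Carlyle and Paz, 1971) and studies approximation through that matrix's singular values (Balle et al., 2019). Rank arguments cannot explain the second lock, because its Hankel matrix is entrywise close to a matrix of rank $O(\log S)$. This article instead measures how much linearly decodable information a latent vector loses at each step. The resulting lower bounds are matched by new constructions.

Section 2 defines the models. Section 3 presents the lower bound and applies it to combination locks. Section 4 finds the optimal rate at which errors compound. Section 5 determines the worst-case dimension and the horizon at which compression stops. All proofs are in Appendix A.

## 2 Reward-Predictive State Representations

Consider a finite Markov Decision Process (MDP) with $S\ge2$ states, $A\ge2$ actions, and transition matrices $P_a$. For an action sequence $u=a_1\cdots a_t$, write $P_u=P_{a_1}\cdots P_{a_t}$ and define $f_u\in\mathbb R^S$ by
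$$f_u(s)=\mathbb E[r_t\mid s,a_1,\dots,a_t].$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $0<\varepsilon<1/2$.

### 2.1 Linear Latent Models

**Definition 1 (Accurate LAM).** A LAM of dimension $n$ consists of a representation $\Phi\in\mathbb R^{S\times n}$, matrices $M_a\in\mathbb R^{n\times n}$, and vectors $w_a\in\mathbb R^n$. It predicts
$$\hat f_u=\Phi M_{a_1}\cdots M_{a_{t-1}}w_{a_t}.$$
It is *$(\varepsilon,T)$-accurate* if $\|\hat f_u-f_u\|_\infty\le\varepsilon$ whenever $1\le|u|\le T$.

For a given MDP, $n(\varepsilon,T)$ is the smallest dimension of an $(\varepsilon,T)$-accurate LAM. Conversely, $\operatorname{err}(n,T)$ is the infimum of $\max_{1\le|u|\le T}\|\hat f_u-f_u\|_\infty$ over LAMs of dimension $n$.

This is the error bounded in Theorem 3 of Lehnert and Littman (2020). Their LSFMs predict reward sequences through a LAM on the same representation, so our lower bounds apply to LSFMs. The upper bounds transfer as well. Let $\gamma$ be the discount factor and $\overline M$ the average of the $M_a$. A LAM corresponds to the LSFM $F_a=I+\gamma M_a(I-\gamma\overline M)^{-1}$, and the inverse exists after an arbitrarily small perturbation.

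### 2.2 Goal Tasks

**Definition 2 (Goal Task).** A *goal task* has doubly stochastic transition matrices and a goal state $g$. Entering $g$ gives reward one, and all other transitions give reward zero. A *permutation task* is a goal task in which every $P_a$ is a permutation matrix.

In a goal task, $f_u=P_ue_g$ is a probability vector. One dimension achieves error $1/2$, and $S$ dimensions achieve error zero.

Goal tasks appear highly compressible. The lemma of Johnson and Lindenstrauss (1984) states that any $N$ vectors of norm at most one can be mapped linearly into $C\varepsilon^{-2}\log(2N)$ dimensions while changing each inner product by at most $\varepsilon$. Hence some matrix $Y$ of rank $O(\varepsilon^{-2}\log S)$ is entrywise within $\varepsilon$ of $I$. It follows that
$$|f_{uv}(s)-e_s^\top P_uYf_v|\le\varepsilon\quad\text{for all }s,u,v.\tag{1}$$
A single narrow bottleneck can therefore be placed anywhere in a rollout. A LAM must pass through a bottleneck at every step.

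## 3 Limits on Compression

The lower bound depends on how quickly random actions mix *pairs* of states.

**Definition 3 (Pair Mixing).** For a permutation task, let $\mathcal P(X)=\frac1A\sum_aP_aXP_a^\top$. Let $\mathcal V$ be the space of $S\times S$ matrices whose trace and sum of entries are both zero. Define
$$\lambda_\ell=\max\{\|\mathcal P^\ell(X)\|_F: X\in\mathcal V,\ \|X\|_F=1\}.$$

The map $\mathcal P$ preserves $\mathcal V$, so $\lambda_{\ell+\ell'}\le\lambda_\ell\lambda_{\ell'}\le1$.

### 3.1 Information Lost at Each Step

Fix a permutation task and a LAM of dimension $n\ge1$. Draw independent uniform actions $b_1,b_2,\dots$ and build the sequence $u=b_t\cdots b_1$ backwards from its last action. Set
$$x_0=e_g-\mathbf 1/S,\qquad x_t=P_{b_t}x_{t-1},$$
$$y_0=1,\qquad y_1=w_{b_1},\qquad y_t=M_{b_t}y_{t-1}\quad(t\ge2).$$
Then $x_t=f_u-\mathbf 1/S$ and $\hat f_u=\Phi y_t$. Every $x_t$ has squared norm $\nu=(S-1)/S$.

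Let $\hat x_t$ be the least-squares linear predictor of $x_t$ from $y_t$. That is, each coordinate of $x_t$ is projected in $L^2$ onto the span of the coordinates of $y_t$. The matrix
$$K_t=\mathbb E[\hat x_t\hat x_t^\top]$$
records what a linear decoder can recover about the true reward vector. It does not change when the latent coordinates are rescaled, which is why no norm assumptions are needed.

**Lemma 1.** Each $K_t$ is positive semidefinite, has rank at most $n$, and satisfies $K_t\mathbf 1=0$. Moreover, $K_t\preceq\mathcal P(K_{t-1})$ for $t\ge1$.

Random actions spread $K_{t-1}$ over many directions, and $K_t$ can keep only $n$ of them. Accuracy limits how much may be lost.

**Lemma 2.** If the LAM is $(\varepsilon,T)$-accurate and $1\le t\le T$, then
$$\frac{\operatorname{tr}K_t}{\nu}\ \ge\ \left(1+\frac{\varepsilon^2S^2}{(1-2\varepsilon)^2(S-1)}\right)^{-1}\ \ge\ \frac{(1-2\varepsilon)^2}{S}.$$

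Together these lemmas give the first theorem.

**Theorem 1.** Suppose a permutation task has an $(\varepsilon,T)$-accurate LAM of dimension $n\le S-1$, and let $\rho=n/(S-1)$. For every $\ell\ge1$,
$$\big(\lambda_\ell^2+(1-\lambda_\ell^2)\rho\big)^{\lfloor T/\ell\rfloor}\ \ge\ \frac{(1-2\varepsilon)^4}{S^3}.$$

The proof considers sequences of only one length. It also applies if the model uses different matrices at each position in the sequence.

### 3.2 Combination Locks

Let $p$ be prime and let the state space be $\mathbb F_p^3$, so that $S=p^3$. Any one combination is the goal. The *plain lock* has three actions, each adding one to a different dial. It is a version of the lock of Lehnert and Littman (2020) in which all dials work. The *geared lock* has the actions
$$\text{turn}:(x,y,z)\mapsto(x+1,y,z),$$
$$\text{gear}:(x,y,z)\mapsto(x,y+x,z),$$
$$\text{shift}:(x,y,z)\mapsto(z,x,y).$$

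The plain lock can be compressed by the random-frequency construction of Ambainis and Freivalds (1998).

**Proposition 1.** The plain lock has $n(\varepsilon,T)\le C\varepsilon^{-2}\log S$ for every $T$.

The geared lock behaves very differently.

**Theorem 2.** For every prime $p$ and every $T$, the geared lock has
$$n(\varepsilon,T)\ \ge\ (S-1)\left(1-\frac CT\log\frac{S}{1-2\varepsilon}\right).$$
Consequently, if $n\le(1-\delta)(S-1)$, then $\operatorname{err}(n,T)\ge\frac12-\frac S2e^{-\delta T/C}$.

For fixed $\varepsilon$, only $1+O(S\log S/T)$ dimensions can be removed. This count is optimal up to the logarithm.

**Proposition 2.** Every goal task has $n(\varepsilon,T)\le S-\lfloor\varepsilon^2S/(2T)\rfloor$.

## 4 Connections to Compounding Prediction Errors

The rollout bound of Lehnert and Littman (2020), like that of Asadi et al. (2018), grows exponentially with $T$ when the latent dynamics are expansive. Those bounds concern a given model and leave open whether another model of the same dimension avoids the growth. The next theorem shows that in general none does.

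For prime $S$, the *affine dial* is the permutation task on $\mathbb F_S$ with one action $x\mapsto bx+c$ for each $b\ne0$ and each $c$.

**Theorem 3.**

(a) For every goal task, every $T$, and $1\le n\le S$,
$$\operatorname{err}(n,T)\le\sqrt{\frac{\log(SA)}{S}}\left(\frac{CS}{n}\right)^{T/2}.$$

(b) For the affine dial, every $T$, and $1\le n\le(S-1)/2$,
$$\operatorname{err}(n,T)\ge\frac14\min\left\{1,\ \frac1{\sqrt S}\left(\frac{S-1}{n}\right)^{T/2}\right\}.$$

The optimal error thus grows by $\Theta(\sqrt{S/n})$ per step until it reaches a constant. For fixed $\varepsilon<1/4$, the affine dial satisfies
$$\tfrac14S^{1-1/T}\le n(\varepsilon,T)\le O\big(S^{1-1/T}(\log S)^{1/T}\big).$$
The two sides agree up to a constant once $T\ge\log\log S$.

The difficulty in part (a) is that a LAM uses the same latent space at every step. An independent random projection for each step would multiply the dimension by $T$, while reusing an ordinary projection introduces bias. The proof reuses one Gaussian projection and weights its coordinates by complex numbers whose higher power sums vanish. This removes the bias exactly.

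## 5 The Worst-Case Latent Dimension

With few actions, a model can store the reward of every sequence in $O(A^T)$ dimensions. Equation (1) allows this exponent to be divided by three.

### 5.1 Splitting a Rollout Into Thirds

**Theorem 4.** Consider any finite MDP. Suppose that $\Xi\in\mathbb R^{S\times d}$ and vectors $\beta_u\in\mathbb R^d$, with $d\ge1$, satisfy $\|f_u-\Xi\beta_u\|_\infty\le\varepsilon$ for $1\le|u|\le T$. Then
$$n(\varepsilon,T)\le5dA^{\lceil T/3\rceil}.$$
Every goal task satisfies the hypothesis with $d\le C\varepsilon^{-2}\log(A^T/\varepsilon)$.

The initial latent vector lists the expected $d$-dimensional feature for every possible first third of the action sequence. The first third selects one entry from this list. During the second third, the model records the actions. It then converts this record into a table of rewards, from which the last third selects one entry.

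### 5.2 A Sharp Horizon Threshold

This construction cannot be improved beyond lower-order factors.

**Theorem 5.** Fix $A$, $\varepsilon$, and $\eta\in(0,1)$, and let $S\to\infty$.

(a) If $T\le(3-\eta)\log_AS$, then every goal task has $n(\varepsilon,T)=O(S^{1-\eta/3}\log S)$.

(b) Let the actions be independent uniformly random permutations. If $T\ge(3+\eta)\log_AS$, then $n(\varepsilon,T)\ge cS$ with probability tending to one, where $c>0$ depends only on $A$ and $\eta$.

The same bounds determine the worst case for any number of actions.

**Theorem 6.** Fix $\varepsilon$. Let $N(S,A,T)$ be the largest value of $n(\varepsilon,T)$ over goal tasks with $S$ states and $A$ actions. As $\min\{S,T\}\to\infty$,
$$N(S,A,T)=\min\{S,\ A^{T/3}\}^{1+o(1)},$$
uniformly in $A\ge2$. The lower bound is attained by permutation tasks.

## 6 Discussion

Table 1 collects the results. On the geared lock, no change to the LSFM loss, optimizer, or data set can give substantial compression together with accurate long rollouts. A non-linear model needs only the three dial readings. The non-linear extension that Lehnert and Littman (2020) leave to future work is therefore necessary for this task.

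| Task | Horizon | Dimension at fixed accuracy |
|---|---|---|
| Plain lock | any | $O(\log S)$ |
| Geared lock | $T\ge C_\varepsilon\delta^{-1}\log S$ | at least $(1-\delta)(S-1)$ |
| Affine dial | any | $S^{1-1/T}$, up to a factor $O((\log S)^{1/T})$ |
| Any goal task, fixed $A$ | $T\le(3-\eta)\log_AS$ | $O(S^{1-\eta/3}\log S)$ |
| Random permutations, fixed $A$ | $T\ge(3+\eta)\log_AS$ | $\Theta(S)$ |
| Worst goal task | $S,T\to\infty$ | $\min\{S,A^{T/3}\}^{1+o(1)}$ |

*Table 1: Latent dimension needed by a LAM or LSFM.*

A LAM is a weighted automaton with one initial vector per state. Approximate minimization of such automata has been studied in $\ell_2$ and Hankel norms (Balle et al., 2019; Lacroce et al., 2023). In the maximum norm, Alon (2009) bounds the rank of approximate identity matrices, and Zhao (2026) determines how large an approximate identity can occur in the Hankel matrix of a probabilistic or quantum automaton. By Equation (1), the approximate rank of a Hankel matrix certifies at most $O(\log S)$ dimensions for a goal task. Theorem 2 certifies $(1-o(1))S$ once $T/\log S\to\infty$.

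Two recent results concern related limits. Shikder et al. (2026) study when a linear recurrence tracks a group at all sequence lengths, whereas our bounds locate the finite horizon at which compression fails. Zheng et al. (2026) show that low-rank forward-backward representations have large errors for some reward function. Our lower bounds use one bounded reward function that is fixed before the representation is chosen.

The closest upper bound to Theorem 3(a) is that of Budzinskiy (2024), who inserts independent random projections into a tensor train. With the evident factorization of a permutation task, that theorem requires rank at least $S^{T-1}$. Exponents of the form $1-1/T$ also arise from random sampling in classical simulations of quantum query algorithms (Aaronson and Ambainis, 2015; Bravyi et al., 2021). The weights in our construction come from the zeros of the truncated exponential series, a classical device in power-sum problems (Buchholtz, 1967).

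The operator $\mathcal P$ is the one studied for quantum expanders (Hastings, 2007). Deriving expansion from property (T) is due to Margulis (1973), and Lubotzky and Zelmanov (2008) use this property to rule out almost-invariant subspaces. An accurate LAM may have arbitrarily large or ill-conditioned matrices, so it does not directly supply such a subspace. Lemma 1 is the step that extends the expansion argument to all linear models.

Several questions remain open. Theorem 2 and Proposition 2 differ by a logarithm, and we do not compute the constant in Theorem 2. The lower bounds concern reward prediction and do not rule out a small representation of one good policy. They also do not cover grid worlds with walls, whose actions are not permutations.

## 7 Conclusion

This article determines how much compression linear reward-predictive representations can guarantee on goal tasks. The worst-case dimension grows as $A^{T/3}$ until it reaches the number of states, which happens after about $3\log_AS$ steps. Guarantees of polynomial compression at longer horizons require additional task structure, such as the commuting dials of the plain lock, or non-linear latent dynamics.

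## Appendix A. Proofs of Theoretical Results

### A.1 The General Lower Bound

Write $D=S-1$ and $\Pi=I-\mathbf 1\mathbf 1^\top/S$.

**Proof of Lemma 1.** The vector $\hat x_t$ is a linear function of $y_t$, so $K_t$ is positive semidefinite with rank at most $n$. Since $\mathbf 1^\top x_t=0$, also $\mathbf 1^\top\hat x_t=0$, and so $K_t\mathbf 1=0$.

Fix $v\in\mathbb R^S$ and let $\xi=v^\top\hat x_t$. By the definition of the projection,
$$v^\top K_tv=\mathbb E[\xi^2]=\mathbb E[\xi\,v^\top P_{b_t}x_{t-1}].$$
Condition on $b_t$, which is independent of $(x_{t-1},y_{t-1})$. Then $\xi$ is a linear function of $y_{t-1}$, so it is orthogonal to each coordinate of $x_{t-1}-\hat x_{t-1}$. By Cauchy–Schwarz,
$$\mathbb E[\xi^2]=\mathbb E[\xi\,v^\top P_{b_t}\hat x_{t-1}]\le\mathbb E[\xi^2]^{1/2}\big(v^\top\mathcal P(K_{t-1})v\big)^{1/2}.$$
Hence $v^\top K_tv\le v^\top\mathcal P(K_{t-1})v$. ∎

**Proof of Lemma 2.** Let $z=\Pi\Phi y_t$, so that $z-x_t=\Pi(\hat f_u-f_u)$. Since $\|x_t\|_1=2\nu$, accuracy gives
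$$\|z-x_t\|^2\le\varepsilon^2S,\qquad|\langle x_t,z-x_t\rangle|=|\langle x_t,\hat f_u-f_u\rangle|\le2\varepsilon\nu.$$
Thus $\mathbb E\langle x_t,z\rangle=c\nu$ for some $c\ge1-2\varepsilon$. The multiple of $x_t$ closest to $z$ in $L^2$ is $cx_t$, so
$$\mathbb E\|z\|^2=c^2\nu+\mathbb E\|z-cx_t\|^2\le c^2\nu+\varepsilon^2S.$$
Because $z$ is linear in $y_t$,
$$c^2\nu^2=\big(\mathbb E\langle\hat x_t,z\rangle\big)^2\le(\operatorname{tr}K_t)(c^2\nu+\varepsilon^2S).$$
Rearranging proves the first inequality. The second follows from $(1-2\varepsilon)^2+\varepsilon^2S^2/D\le1+S/2\le S$. ∎

**Proof of Theorem 1.** Let $K=K_t$. Since $K\mathbf 1=0$,
$$K=\frac{\operatorname{tr}K}{D}\Pi+X\quad\text{for some }X\in\mathcal V.\tag{2}$$
The matrix $\Pi$ is fixed by $\mathcal P$, is orthogonal to $\mathcal V$, and has $\|\Pi\|_F^2=D$. The rank bound gives $(\operatorname{tr}K)^2\le n\|K\|_F^2$. With $\theta=\lambda_\ell^2+(1-\lambda_\ell^2)\rho$, we obtain
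$$\|\mathcal P^\ell(K)\|_F^2\le\frac{(\operatorname{tr}K)^2}{D}+\lambda_\ell^2\left(\|K\|_F^2-\frac{(\operatorname{tr}K)^2}{D}\right)\le\theta\|K\|_F^2.$$

The map $\mathcal P$ preserves the semidefinite order, so Lemma 1 gives $0\preceq K_{t+\ell}\preceq\mathcal P^\ell(K_t)$. The Frobenius norm is monotone on positive semidefinite matrices. Hence $\|K_{t+\ell}\|_F^2\le\theta\|K_t\|_F^2$.

Let $m=\lfloor T/\ell\rfloor$. The claim is trivial if $m=0$. Otherwise, $\|K_0\|_F=\nu$ and Lemma 2 give
$$\frac{\nu^2(1-2\varepsilon)^4}{S^2}\le(\operatorname{tr}K_{m\ell})^2\le n\|K_{m\ell}\|_F^2\le S\nu^2\theta^m.\qquad∎$$

### A.2 Combination Locks

We use the fact that the affine group $\Gamma=\mathrm{SL}_3(\mathbb Z)\ltimes\mathbb Z^3$ has Kazhdan's property (T) (Bekka et al., 2008, Sections 1.4 and 1.7). This means that each finite generating set $W$ has a constant $\kappa>0$ with the following property. In any unitary representation of $\Gamma$ without non-zero invariant vectors, every unit vector is moved a distance of at least $\kappa$ by some element of $W$.

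**Proof of Theorem 2.** Regard the three actions as elements of $\Gamma$. Conjugating gear by powers of shift gives the elementary matrices $E_{21},E_{32},E_{13}$. The identity $[E_{ij},E_{jk}]=E_{ik}$ gives the other three. Conjugating turn gives the three unit translations. So the actions generate $\Gamma$.

Each elementary matrix is a commutator. Translation by $e_i$ is the commutator of $E_{ij}$ with translation by $e_j$. Therefore $\Gamma$ is generated by words in the actions and their inverses whose exponents sum to zero.

Let $W$ be the set of compositions of exactly three actions, and write $c$ for shift. Then $c^3=\mathrm{id}\in W$. Take a word with exponent sum zero. After its $j$th letter insert $c^{-\sigma_j}c^{\sigma_j}$, where $\sigma_j$ is the sum of the first $j$ exponents. This writes the word as a product of elements $c^{\sigma}ac^{-\sigma-1}$ and their inverses, where $a$ is an action. Such an element equals $c^iac^{2-i}\in W$ with $i=\sigma\bmod3$. Hence $W$ generates $\Gamma$. Let $\kappa$ be its constant, which does not depend on $p$.

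The group $\Gamma$ acts on $S\times S$ matrices by permuting rows and columns together. It is transitive on states and on ordered pairs of distinct states, because its reduction modulo $p$ contains all translations and $\mathrm{SL}_3(\mathbb F_p)$. Thus the complexification of $\mathcal V$ has no non-zero invariant vector.

For a unit vector $X\in\mathcal V$, the matrix $\mathcal P^3(X)$ is an average of 27 unit vectors. One of them is $X$, and another is at distance at least $\kappa$ from $X$. By the parallelogram law,
$$\lambda_3\le\frac{25+\sqrt{4-\kappa^2}}{27}<1.$$

There is nothing to prove if $n(\varepsilon,T)\ge S$. Otherwise, Theorem 1 and $1-x\le e^{-x}$ give
$$(1-\lambda_3^2)(1-\rho)\lfloor T/3\rfloor\le4\log\frac S{1-2\varepsilon}.$$
This proves the first claim for $T\ge3$. For $T<3$ it holds once $C$ is large enough. The second claim is a rearrangement of the first. ∎

A LAM with complex parameters and dimension $k$ yields a real LAM of dimension $2k$ that computes the real part of its predictions. We use this in the next proof and in Section A.3.

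**Proof of Proposition 1.** Draw $\xi_1,\dots,\xi_k$ independently and uniformly from $\mathbb F_p^3$. Use the features $\exp(2\pi\mathrm i\,\xi_j\cdot s/p)$. Each action multiplies the feature vector by a diagonal matrix. A LAM can therefore output
$$\frac1k\sum_j\cos\big(2\pi\,\xi_j\cdot(s'-g)/p\big),$$
where $s'$ is the final state. This equals one if $s'=g$. For each $s'\ne g$, Hoeffding's inequality bounds the probability that its magnitude exceeds $\varepsilon$ by $2e^{-k\varepsilon^2/2}$. A union bound succeeds when $k\ge2\varepsilon^{-2}\log(2S)$. ∎

**Proof of Proposition 2.** Let $k=\lfloor\varepsilon^2S/(2T)\rfloor$. Take $k$ orthonormal vectors with entries of magnitude at most $\sqrt{2/S}$, for example from the discrete cosine basis. The projection $R$ onto their span has diagonal entries at most $2k/S$. Let the columns of $\Phi$ be an orthonormal basis of $\ker R$. Set $M_a=\Phi^\top P_a\Phi$ and $w_a=\Phi^\top P_ae_g$.

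For $u=b_t\cdots b_1$, define $v_0=e_g$, $h_j=RP_{b_j}v_{j-1}$, and $v_j=P_{b_j}v_{j-1}-h_j$. Then $\hat f_u=v_t$. Doubly stochastic matrices have norm at most one, so $\|v_j\|^2+\|h_j\|^2\le\|v_{j-1}\|^2$ and $\sum_j\|h_j\|^2\le1$. Also,
$$|h_j(s)|=|\langle Re_s,h_j\rangle|\le\sqrt{2k/S}\,\|h_j\|.$$
Stochastic matrices do not increase the maximum norm. Hence
$$\|f_u-\hat f_u\|_\infty\le\sum_j\|h_j\|_\infty\le\sqrt{2kT/S}\le\varepsilon.\qquad∎$$

### A.3 The Optimal Compounding Rate

**Proof of Theorem 3(b).** A uniformly random affine map sends any state to a uniform state, and any pair of distinct states to a uniform pair of distinct states. Hence $\lambda_1=0$. Lemma 1 and Equation (2) give $K_t\preceq(\operatorname{tr}K_{t-1}/D)\Pi$. Since $K_t$ has rank at most $n$, induction yields $\operatorname{tr}K_T\le\nu(n/D)^T$.

Suppose the LAM is $(\varepsilon,T)$-accurate with $\varepsilon\le1/4$. Lemma 2 and $D/n\ge2$ give
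$$4\varepsilon^2\ge\frac{\varepsilon^2}{(1-2\varepsilon)^2}\ge\frac D{S^2}\big((D/n)^T-1\big)\ge\frac{(D/n)^T}{4S}.\qquad∎$$

For the upper bound, let $G\in\mathbb C^{S\times k}$ have independent standard complex Gaussian entries, normalized so that $\mathbb E|G_{si}|^2=1$.

**Lemma 3.** There is a diagonal matrix $Z\in\mathbb C^{k\times k}$ with $\|Z\|\le4/k$ such that $Y=GZG^*$ satisfies $\mathbb E[Y^{\otimes t}]=I$ for all $t\le k$.

**Proof.** Define the diagonal entries $z_i$ by
$$\prod_{i=1}^k(1-z_ix)=\sum_{j=0}^k\frac{(-x)^j}{j!}.$$
Taking logarithms and comparing coefficients gives $\operatorname{tr}Z=1$ and $\operatorname{tr}Z^j=0$ for $2\le j\le k$.

For $|x|\le k/4$, the polynomial differs from $e^{-x}$ by at most
$$\sum_{j>k}\frac{(k/4)^j}{j!}\le(e/4)^k<e^{-k/4}\le|e^{-x}|.$$
It therefore has no zero in this disc, so $|z_i|\le4/k$.

Wick's formula gives
$$\mathbb E\prod_{j=1}^tY(s_j,s_j')=\sum_{\sigma}\ \prod_{j=1}^t\mathbf 1[s_j=s'_{\sigma(j)}]\prod_{\text{cycles }c\text{ of }\sigma}\operatorname{tr}Z^{|c|},$$
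where $\sigma$ ranges over permutations of $\{1,\dots,t\}$. Only the identity permutation contributes. ∎

We also use the Gaussian moment inequality of Maurey and Pisier (Pisier, 1986). If $F$ is a polynomial in the real and imaginary parts of independent standard complex Gaussians and $q\ge2$, then
$$\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\big\||\nabla F|\big\|_{L^q}.\tag{3}$$
Here $|\nabla F|$ is the largest magnitude of a derivative in a unit direction.

**Proof of Theorem 3(a).** Write $L=\log(SA)$, and let $C_0$ be the constant in the theorem. If the claimed bound is at least one, the zero model suffices. Otherwise,
$$C_0^T\,S/n\le(C_0S/n)^T<S/L,$$
so $n>C_0^TL$. Set $k=\lfloor n/2\rfloor$ and $q=2TL$. For large enough $C_0$, we have $k\ge n/3$ and $k\ge q(T+1)$.

*The model.* Let $\tau_a=\operatorname{tr}(P_a)/S$, $Q_a=P_a-\tau_aI$, and $r_a=P_ae_g$. Then $0\le\tau_a\le1$, $\operatorname{tr}Q_a=0$, $\|Q_a\|\le2$, and $\|r_a\|\le1$. Define the complex LAM
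$$\Phi=GZ,\qquad M_a=\tau_aI+G^*Q_aGZ,\qquad w_a=G^*r_a.$$
Fix $s$ and $u=a_1\cdots a_t$ with $t\le T$, and let $F(G)=\hat f_u(s)$.

*The mean.* Expanding the matrices $M_a$ expresses $F$ as a sum over subsets $J=\{j_1<\dots<j_m\}$ of $\{1,\dots,t-1\}$, with terms
$$\Big(\prod_{j\notin J}\tau_{a_j}\Big)\,e_s^\top YQ_{a_{j_1}}Y\cdots Q_{a_{j_m}}Yr_{a_t}.$$
By Lemma 3, taking expectations replaces each $Y$ by $I$. Summing the terms gives $\mathbb EF=f_u(s)$.

*Norm estimates.* Define
$$U=\max\left\{1,\ \frac{\|G^*e_s\|}{\sqrt k},\ \frac{\|G^*r_{a_t}\|}{\sqrt k},\ \frac{\|G\|}{\sqrt S},\ \max_{j<t}\frac{\|G^*Q_{a_j}G\|}{\sqrt{Sk}}\right\}.$$
We claim that $\|U\|_{L^k}\le C$.

A standard complex Gaussian vector $\zeta\in\mathbb C^m$ has $\mathbb E\|\zeta\|^{2m}=m(m+1)\cdots(2m-1)\le(2m)^m$. So $\|\zeta\|$ has $L^k$ norm at most $\sqrt{2m}$ when $k\le m$. This handles the second and third entries of $U$.

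For the remaining entries, take a $1/8$-net $\mathcal N$ of the unit sphere of $\mathbb C^k$ with $|\mathcal N|\le17^{2k}$. Then $\|G\|\le2\max_{x\in\mathcal N}\|Gx\|$. Every complex $k\times k$ matrix satisfies $\|X\|\le2\sup_{\|x\|=1}|x^*Xx|$, and hence $\|X\|\le4\max_{x\in\mathcal N}|x^*Xx|$.

For a fixed unit vector $x$, the vector $\zeta=Gx$ is standard Gaussian in $\mathbb C^S$. The form $\zeta^*Q_a\zeta$ has mean zero and gradient at most $4\|\zeta\|$. By (3), its $L^k$ norm is at most $C\sqrt{kS}$. Taking a maximum over $\mathcal N$ multiplies $L^k$ bounds by at most $17^2$. Taking the maximum of the $t+3$ entries of $U$ costs a further factor $(t+3)^{1/k}\le4$. This proves the claim.

*Concentration.* Let $\omega=\sqrt{S/k}\ge1$. The $t+1$ factors of $F$ satisfy
$$\|e_s^\top\Phi\|\le4U/\sqrt k,\qquad\|M_{a_j}\|\le5U\omega,\qquad\|w_{a_t}\|\le U\sqrt k.$$
Their derivatives in a direction of unit Frobenius norm have norm at most $4/k$, $16U\omega/\sqrt k$, and $1$, respectively. Each of these is at most $4/\sqrt k$ times the bound on the corresponding factor. The product rule gives
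$$|\nabla F|\le\frac{16(t+1)}{\sqrt k}U^2(5U\omega)^{t-1}\le\frac{(C\omega)^T}{\sqrt S}U^{t+1}.$$
Since $q(t+1)\le k$, inequality (3) and the claim imply
$$\|F-\mathbb EF\|_{L^q}\le\sqrt{q/S}\,(C\omega)^T.$$

There are at most $2SA^T\le e^q$ pairs $(s,u)$. The expected maximum error is therefore at most $e\sqrt{q/S}\,(C\omega)^T$. For large enough $C_0$, this is at most $\sqrt{L/S}\,(C_0S/n)^{T/2}$. Fix a matrix $G$ that achieves this bound and pass to the real LAM of dimension $2k\le n$. ∎

### A.4 The Worst-Case Dimension

**Proof of Theorem 4.** Let $h=\lceil T/3\rceil$, and set $\beta_u=0$ for $|u|>T$. Latent states are row vectors. Their basis has three types of element, where $u,v,z$ are action sequences and $1\le i\le d$:
$$[u,i]_1\quad(1\le|u|\le h),\qquad[v,i]_2\quad(0\le|v|<h),\qquad[z]_3\quad(1\le|z|\le h).$$
There are at most $2dA^h+dA^h+2A^h\le5dA^h$ basis elements. Use the conventions $[\emptyset,i]_1=[\emptyset,i]_2$ and $[\emptyset]_3=0$. Represent state $s$ by
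$$\sum_{|u|=h}\sum_i(P_u\Xi)(s,i)\,[u,i]_1+\sum_{1\le|z|\le h}f_z(s)\,[z]_3.$$

The matrix $M_a$ sends $[au,i]_1$ to $[u,i]_1$ and $[az]_3$ to $[z]_3$. It sends an element of type 1 or 3 to zero if its sequence does not begin with $a$. On type 2 it acts by
$$[v,i]_2\mapsto\begin{cases}[va,i]_2&\text{if }|va|<h,\\ \sum_{1\le|z|\le h}\beta_{vaz}(i)\,[z]_3&\text{if }|va|=h.\end{cases}$$
The vector $w_a$ has entry $\beta_{va}(i)$ at $[v,i]_2$, entry one at $[a]_3$, and zeros elsewhere.

For a sequence of length at most $h$, only the initial type-3 part contributes, and the prediction is exact.

Now consider a sequence $uv$ of length at most $T$, with $|u|=h$ and $v$ non-empty. After $u$, the initial type-3 part has vanished and the latent vector is $\sum_i(P_u\Xi)(s,i)[\emptyset,i]_2$. The prediction is read from type 2 if $|v|\le h$ and from type 3 if $h<|v|\le2h$. In both cases it equals $(P_u\Xi\beta_v)(s)$. Since $f_{uv}=P_uf_v$ and $P_u$ is stochastic, the error is at most $\varepsilon$.

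For a goal task, call a state $s$ relevant if $f_u(s)>\varepsilon$ for some $1\le|u|\le T$. There are at most $2A^T$ such sequences and each $f_u$ is a probability vector. So there are at most $2A^T/\varepsilon$ relevant states. Apply the Johnson–Lindenstrauss lemma to the vectors $f_u$ and to the vectors $e_s$ of relevant states. Use their images as the $\beta_u$ and as the corresponding rows of $\Xi$. Set the other rows of $\Xi$ to zero. ∎

The lower bounds use two published results.

- Bordenave and Collins (2019, Theorem 5): for a fixed number of independent uniform permutation matrices, the operators $P_a\otimes P_a$ restricted to the complexification of $\mathcal V$ are strongly asymptotically free. In particular, the norm of any fixed polynomial in them converges in probability to the norm of that polynomial in the generators of a free group, acting in the regular representation.
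- Haagerup (1979): on a free group, convolution by a function $\varphi$ supported on words of length $\ell$ has operator norm at most $(\ell+1)\|\varphi\|_2$.

**Lemma 4.** Fix $A$ and $\ell$. For independent uniform permutations, $\lambda_\ell\le(\ell+2)A^{-\ell/2}$ with probability tending to one as $S\to\infty$.

**Proof.** The operator $\mathcal P^\ell$ is $(A^{-1}\sum_aP_a\otimes P_a)^\ell$. In the free group, this polynomial puts weight $A^{-\ell}$ on each of $A^\ell$ distinct words of length $\ell$. Its norm there is at most $(\ell+1)A^{-\ell/2}$. ∎

**Proof of Theorem 5.** Part (a) follows from Theorem 4.

For part (b), choose $\ell$ such that $(\ell+2)^2+1\le A^{\eta\ell/5}$, and assume the event in Lemma 4. Suppose that an accurate LAM has $\rho\le A^{-\ell}$. Then $\lambda_\ell^2+\rho\le A^{-(1-\eta/5)\ell}$, and Theorem 1 gives
$$\frac{(1-2\varepsilon)^4}{S^3}\le A^\ell S^{-(1-\eta/5)(3+\eta)}\le A^\ell S^{-3-\eta/5}.$$
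This fails for large $S$. Hence $n(\varepsilon,T)>A^{-\ell}(S-1)$. ∎

**Proof of Theorem 6.** The tabular model gives $N\le S$. Theorem 4 gives $\log N\le(1+o(1))(T/3)\log A$, uniformly in $A$.

For the lower bound, fix $\eta\in(0,1/4)$. We first show that there are $\ell$ and $S_0$, depending only on $\eta$, with the following property. For all $A\ge2$ and $S'\ge S_0$, some permutation task with $S'$ states and at most $A$ actions has
$$\lambda_\ell^2\le\tfrac14A^{-(1-\eta)\ell}.\tag{4}$$

Choose $\ell_0$ with $(\ell_0+2)^2\le2^{\eta\ell_0/2}$. For large $S'$, Lemma 4 provides a two-action task with $\lambda_{\ell_0}^2\le2^{-(1-\eta/2)\ell_0}$. Let $j=\lfloor\log_2A\rfloor$, and use the $2^j$ sequences of length $j$ as the actions of a new task. By submultiplicativity, the new task has
$$\lambda_1^2\le2^{\ell_0+1}A^{-(1-\eta/2)}.$$
This is at most $\frac14A^{-(1-\eta)}$ once $A\ge A_0(\eta)$, and then (4) holds for every $\ell$. For the finitely many $A<A_0$, choose $\ell$ with $4(\ell+2)^2\le2^{\eta\ell}$ and apply Lemma 4 directly.

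Now set $S'=\min\{S,\lfloor A^{(1-2\eta)T/3}\rfloor\}$ and $m=\lfloor T/\ell\rfloor$. When $\min\{S,T\}$ is large enough, independently of $A$,
$$S'\ge S_0,\qquad(1-2\varepsilon)^{4/m}\ge\tfrac12,\qquad(S')^{3/m}\le A^{(1-\eta)\ell}.$$
Consider an accurate LAM for the task in (4). If its dimension is $n\le S'-1$, then Theorem 1 gives $\lambda_\ell^2+\rho\ge\frac12(S')^{-3/m}$. Equation (4) gives $\lambda_\ell^2\le\frac14(S')^{-3/m}$. Hence
$$n\ge\tfrac14(S'-1)(S')^{-3/m},$$
and this also holds if $n\ge S'$.

Add states that every action fixes, and duplicate actions, until the task has exactly $S$ states and $A$ actions. An accurate LAM for the enlarged task restricts to one for the original task. Therefore
$$\log N\ge(1-2\eta-o(1))\log\min\{S,A^{T/3}\}.$$
Since $\eta$ was arbitrary, the theorem follows. ∎
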